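\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\im}{Im}

\title{Newton-like dynamics with nonsmooth potentials and vanishing damping:
exact thresholds for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} This paper is concerned with the dynamical system
\begin{equation*}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
0\in\lambda(t)\dot x(t)+\dot v(t)+v(t)+\partial_C\psi(x(t))
\end{array}\right.\end{equation*}
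for minimizing $\phi+\psi$ on $\R^n$, with $\phi$ convex and lower semicontinuous and $\psi$ locally Lipschitz. Bo\c{t} and Csetnek proved that bounded trajectories converge under the Kurdyka-\L{}ojasiewicz (KL) property when $\lambda$ is constant and both potentials have Lipschitz gradients. We allow both potentials to be nonsmooth, and we determine how fast the damping may vanish. Let $\lambda$ be measurable and bounded, with $\lambda(t)\ge c(1+t)^{-a}$. For $a=0$, bounded trajectories have finite length if $\psi$ is weakly convex and $\phi+\psi$ is a KL function, and also if $\phi$ and $\psi$ are definable. For weakly convex $\psi$ and KL exponent $\theta\in[1/2,1)$, convergence is guaranteed if and only if $\theta(1+a)<1$. When $\nabla\phi$ is Lipschitz, the exact condition becomes $(2\theta-1)(1+a)<1$. For semialgebraic potentials any decay slower than all powers of $t$ is allowed, whereas no fixed $a>0$ works for all of them. Convergence rates are also given.

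\section{Introduction and preliminaries}\label{sec1}

For a maximally monotone operator $T$, Attouch and Svaiter \cite{AS} proposed the system
\begin{equation*}\left\{\begin{array}{l}
v(t)\in T(x(t))\\
\lambda(t)\dot x(t)+\dot v(t)+v(t)=0
\end{array}\right.\end{equation*}
as a continuous model of the Levenberg-Marquardt method. Newton's method corresponds to $\lambda=0$, and an essential feature of their theory is that the damping $\lambda(t)$ may tend to zero.

Abbas, Attouch and Svaiter \cite{AAS} adapted the model to the minimization of
\[
f:=\phi+\psi,
\]
where $\phi:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous and $\psi$ is convex and smooth. Their system is
\begin{equation}\label{sys0}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda(t)\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0.
\end{array}\right.\end{equation}
Bo\c{t} and Csetnek \cite{BC} removed the convexity of $\psi$. By their main theorem, a bounded trajectory of \eqref{sys0} converges to a critical point if $f$ is a KL function bounded from below, $\lambda$ is constant, and both $\nabla\phi$ and $\nabla\psi$ are Lipschitz. As they point out, their proof needs an inequality $\langle\dot x,\dot v\rangle\ge\rho\|\dot v\|^2$, which is tied to the smoothness of $\phi$.

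The closest later results known to us are the following. Garrido, P\'erez-Aros and Vilches \cite{GPV} prove convergence under a KL inequality for Newton-like inclusions driven by the derivative of a locally Lipschitz map. For \eqref{sys0} this permits a nonsmooth $\psi$, but $\nabla\phi$ must be locally Lipschitz and $\lambda$ constant. Niu \cite{Niu} treats $\lambda=0$ for $C^3$ data and strongly convex $\phi$. Chen, Fan and So \cite{CFS} treat mirror flows with separable, essentially smooth kernels. Finally, if $\lambda$ is constant and $\nabla\psi$ is Lipschitz, then $x+v/\lambda$ follows the flow of the normal map. Ouyang and Milzarek \cite{OM} developed a KL theory for algorithms based on this map (see also \cite{QJM}), and that special case of our results is a continuous-time counterpart of their work. These results do not cover \eqref{sys0} with a vanishing damping or with two nonsmooth potentials.

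We treat both situations. Assume that $\lambda$ is bounded and $\lambda(t)\ge c(1+t)^{-a}$. For $a=0$, Theorem \ref{main} shows that bounded trajectories have finite length for an arbitrary convex $\phi$, provided that either $\psi$ is weakly convex and $f$ is a KL function, or $\psi$ is locally Lipschitz and both potentials are definable. If $f$ has KL exponent $\theta\in[1/2,1)$, the same conclusion holds when
\begin{align*}
\theta(1+a)&<1 &&\text{for arbitrary $\phi$ and weakly convex $\psi$},\\
\theta(1+a)&<\nu &&\text{for arbitrary $\phi$ and $\nu$-H\"older $\nabla\psi$},\\
(2\theta-1)(1+a)&<1 &&\text{for Lipschitz $\nabla\phi$ and weakly convex or $C^1$ $\psi$}.
\end{align*}
Theorem \ref{sharp} shows that all three conditions are exact: convergence can fail already at equality. Thus the smoothness of $\phi$ is not needed for convergence under constant damping, but it does change how quickly one may approach Newton's method. For semialgebraic potentials, a damping that decays more slowly than every power of $t$ always gives convergence, and no fixed power does.

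The proof averages the subgradients of $\psi$ over the past of the trajectory, and it draws on several known ideas. The three averages in Lemma \ref{average} are the usual stationarity measures of bundle methods \cite{Kiwiel}. The passage from approximate to exact subgradients in Lemma \ref{weak} is of Br\o{}ndsted-Rockafellar type; for related analyses of algorithms for weakly convex functions see \cite{ASSS,XLP}. Lemma \ref{tame} uses Kurdyka's method of differentiating along a definable curve \cite{Kur}. The spiral in our first counterexample is in the tradition of the nonconvergent gradient trajectories discussed in \cite{AMA}.

We now fix the terminology. The symbols $\partial$, $\hat\partial$, $\partial_L$ and $\partial_C$ stand for the convex, Fr\'echet, limiting and Clarke subdifferentials \cite{RW}. For locally Lipschitz $\psi$, the map $\partial_C\psi$ is locally bounded and upper semicontinuous, with nonempty, compact and convex values. The letters $c,C$ denote positive constants which do not depend on time and may change from line to line.

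\begin{definition}
A locally Lipschitz function $\psi:\R^n\to\R$ is \emph{regular} if $\partial_C\psi=\hat\partial\psi$. It is \emph{$\nu$-weakly convex}, where $\nu\in(0,1]$, if for every closed ball $K$ there is $\gamma\ge0$ such that
\begin{equation}\label{wc}
\psi(u)\ge\psi(y)+\langle\xi,u-y\rangle-\gamma\|u-y\|^{1+\nu}
\quad\forall u,y\in K,\ \forall\xi\in\partial_C\psi(y).
\end{equation}
For $\nu=1$ we simply say \emph{weakly convex}.
\end{definition}

A function with locally $\nu$-H\"older gradient is $\nu$-weakly convex. All $\nu$-weakly convex functions and all $C^1$ functions are regular. We call $\ol x$ \emph{stationary} if $0\in\partial\phi(\ol x)+\partial_C\psi(\ol x)$. For regular $\psi$ one has $\partial\phi+\partial_C\psi\subseteq\hat\partial f\subseteq\partial_Lf$, so stationary points are critical in the sense of \cite{BC}, that is, $0\in\partial_Lf(\ol x)$.

Let $\Theta_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to[0,+\infty)$ with $\varphi(0)=0$ which are $C^1$ on $(0,\eta)$ with $\varphi'>0$.

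\begin{definition}
The function $f$ has the \emph{KL property} at $\ol x\in\dom f$ if there are $\eta>0$ and $\varphi_0\in\Theta_\eta$ such that
\begin{equation}\label{KL}
\varphi_0'\big(f(u)-f(\ol x)\big)\dist(0,\partial_Lf(u))\ge1
\end{equation}
for all $u$ near $\ol x$ with $0<f(u)-f(\ol x)<\eta$. It has \emph{KL exponent} $\theta$ at $\ol x$ if one can take $\varphi_0(s)=Cs^{1-\theta}$. Either property holds \emph{on a set} if it holds at each point of the set.
\end{definition}

The next statement is \cite[Lemma 6]{BST}. Its last sentence holds because $\varphi_0$ is constructed there as a finite sum of the local functions.

\begin{lemma}\label{unif}
Let $f$ be constant and have the KL property on a compact set $\Omega$, and let $\ol x\in\Omega$. There are $\varepsilon,\eta>0$ and $\varphi_0\in\Theta_\eta$ such that \eqref{KL} holds whenever $\dist(u,\Omega)<\varepsilon$ and $0<f(u)-f(\ol x)<\eta$. If $f$ has KL exponent $\theta$ on $\Omega$, one can take $\varphi_0(s)=Cs^{1-\theta}$.
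\end{lemma}

We call the pair $(\phi,\psi)$ \emph{tame} if the restrictions of $\phi$ and $\psi$ to closed balls are definable in one o-minimal structure on the real field. It is \emph{polynomially tame} if that structure is polynomially bounded. This is the case, for instance, if $\phi$ is semialgebraic and $\psi$ is semialgebraic or real analytic. We need the following facts from \cite{DM}.
\begin{itemize}
\item[(O1)] A set described by a first-order formula in definable data is definable. Every definable family of nonempty sets has a definable selection.
\item[(O2)] A definable subset of $\R$ is a finite union of points and intervals. After finitely many points are removed, a definable function of one variable is $C^1$ and monotone on each remaining interval. In particular, if it is bounded, its derivative is integrable.
\item[(O3)] In a polynomially bounded structure, a definable $m:(0,\eta)\to(0,+\infty)$ satisfies $m(s)\sim Cs^\kappa$ as $s\downarrow0$, for some $C>0$ and $\kappa\in\R$.
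\end{itemize}

\begin{lemma}\label{chain}
Let $y$ be a locally absolutely continuous curve in $\R^n$.
\begin{enumerate}
\item[(i)] Let $g:\R^n\to\R\cup\{+\infty\}$. If $y$ and $g\circ y$ are differentiable at $t$, then $(g\circ y)'(t)=\langle\xi,\dot y(t)\rangle$ for all $\xi\in\hat\partial g(y(t))$.
\item[(ii)] Let $\psi$ be locally Lipschitz, and either regular or definable on balls. Then for almost every $t$ we have $(\psi\circ y)'(t)=\langle\xi,\dot y(t)\rangle$ for all $\xi\in\partial_C\psi(y(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply the definition of $\hat\partial g$ to the right and left difference quotients. This also gives (ii) for regular $\psi$. The definable case is \cite[Theorem 5.8]{DDKL}.
\end{proof}

\section{Asymptotic analysis}\label{sec2}

The object of our study is
\begin{equation}\label{sys}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
0\in\lambda(t)\dot x(t)+\dot v(t)+v(t)+\partial_C\psi(x(t))\\
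x(0)=x_0,\ v(0)=v_0\in\partial\phi(x_0).
\end{array}\right.\end{equation}
Throughout, $\phi$ is proper, convex and lower semicontinuous, $\psi$ is locally Lipschitz, and either $\psi$ is regular or $(\phi,\psi)$ is tame. The damping is a measurable function such that, for some $a\ge0$ and $c_1,c_2>0$,
\begin{equation}\label{damp}
c_1(1+t)^{-a}\le\lambda(t)\le c_2\quad\forall t\ge0.
\end{equation}
It need not be monotone or continuous.

\begin{definition}
A \emph{strong global solution} of \eqref{sys} is a pair of locally absolutely continuous functions $x,v:[0,+\infty)\to\R^n$ with the given initial values, which satisfies the first relation for every $t$ and the second for almost every $t$.
\end{definition}

To such a solution we attach a measurable selection $\xi(t)\in\partial_C\psi(x(t))$ with
\begin{equation}\label{eq}
\lambda\dot x+\dot v+v+\xi=0\quad\text{almost everywhere}.
\end{equation}
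We write $D:=\lambda\|\dot x\|^2+\langle\dot x,\dot v\rangle$ for the dissipation, and $\omega(x)$ for the set of cluster points of $x(t)$ as $t\to+\infty$.

\begin{lemma}\label{energy}
Let $(x,v)$ be a strong global solution of \eqref{sys}. Then $f\circ x$ is locally absolutely continuous and
\begin{equation}\label{decr}
-\frac{d}{dt}f(x(t))=D(t)\ge\lambda(t)\|\dot x(t)\|^2\quad\text{for almost every }t.
\end{equation}
If $x$ is bounded, then moreover:
\begin{enumerate}
\item[(i)] $f(x(t))$ decreases to some $\ol f\in\R$, $D$ is integrable, and $v$ is bounded;
\item[(ii)] $\omega(x)$ is nonempty and compact, $\dist(x(t),\omega(x))\to0$, and $f=\ol f$ on $\omega(x)$;
\item[(iii)] with $\Delta(t):=f(x(t))-\ol f$, we have
\begin{equation}\label{dyadic}
\sigma(t):=\int_t^{+\infty}\|\dot x(s)\|\,ds\le C\sum_{j\ge0}\Big((2^jt)^{1+a}\Delta(2^jt)\Big)^{1/2}\quad\forall t\ge1.
\end{equation}
\end{enumerate}
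\end{lemma}

\begin{proof}
The subgradient inequality gives
\[
|\phi(x(t))-\phi(x(s))|\le\max\{\|v(t)\|,\|v(s)\|\}\,\|x(t)-x(s)\|,
\]
so $\phi\circ x$ and $f\circ x$ are locally absolutely continuous. By Lemma \ref{chain} and \eqref{eq}, $(f\circ x)'=\langle v+\xi,\dot x\rangle=-D$. The monotonicity of $\partial\phi$ yields $\langle\dot x,\dot v\rangle\ge0$, which proves \eqref{decr}.

(i) Being lower semicontinuous, $f$ is bounded from below on bounded sets. This gives the first two claims. For the third we use
\begin{equation}\label{vform}
v(t)=e^{-t}v_0-\int_0^te^{s-t}\big(\xi(s)+\lambda(s)\dot x(s)\big)\,ds,
\end{equation}
where $\xi$ is bounded and $\|\lambda\dot x\|^2\le c_2D$ is integrable.

(ii) The first two claims hold for every bounded curve. Let $t_k\to+\infty$ and $x(t_k)\to\ol x$. Since $v$ is bounded and $\phi(x(t_k))\le\phi(\ol x)+\langle v(t_k),x(t_k)-\ol x\rangle$, lower semicontinuity gives $\phi(x(t_k))\to\phi(\ol x)$. Hence $f(\ol x)=\ol f$.

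(iii) For $T\ge1$, the Cauchy-Schwarz inequality, \eqref{damp} and \eqref{decr} give
\[
\Big(\int_T^{2T}\|\dot x\|\,ds\Big)^2\le\int_T^{2T}\frac{ds}{\lambda}\int_T^{2T}D\,ds\le CT^{1+a}\Delta(T).
\]
Take square roots and sum over $T=2^jt$.
\end{proof}

\begin{remark}
Strong global solutions exist if, for example, $\lambda$ is $C^1$ and $f$ is bounded from below. As in \cite{AS,AAS}, put $\mu=1/\lambda$ and $z=x+\mu v$. Then $x=\prox_{\mu\phi}(z)$ and $v=(z-x)/\mu$ are locally Lipschitz functions of $(t,z)$, and \eqref{sys} becomes $\dot z\in(\dot\mu-\mu)v-\mu\partial_C\psi(x)$. The right-hand side is upper semicontinuous with nonempty, compact and convex values, so local solutions exist \cite[Chapter 2]{AC}. By \eqref{decr} and \eqref{vform} they stay bounded on bounded intervals, and therefore extend to $[0,+\infty)$. If $f$ is coercive, then $x$ is bounded by \eqref{decr}. Uniqueness is not needed below.
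\end{remark}

When $\phi$ is nonsmooth, $D(t)$ does not control the subgradient $v(t)+\xi(t)$. Formula \eqref{vform} suggests replacing $\xi(t)$ by its average over the past. Set $x(s)=x_0$ and $\xi(s)=\xi(0)$ for $s<0$, and denote the linearization error of $\psi$ by
\[
\ell(z,y,\xi):=\psi(y)+\langle\xi,z-y\rangle-\psi(z).
\]
Using the probability measure $e^{s-t}ds$ on $(-\infty,t]$, define
\begin{align*}
\ol\xi(t)&:=\int_{-\infty}^te^{s-t}\xi(s)\,ds, &
V(t)&:=\int_{-\infty}^te^{s-t}\|x(t)-x(s)\|^2\,ds,\\
p(t)&:=v(t)+\ol\xi(t), &
E(t)&:=\int_{-\infty}^te^{s-t}\ell(x(t),x(s),\xi(s))\,ds.
\end{align*}
Our Lyapunov function is
\[
H(t):=\Delta(t)+\tfrac12Q(t),\qquad\text{where}\quad Q(t):=e^{-t/2}+\int_0^te^{(s-t)/2}D(s)\,ds.
\]

\begin{lemma}\label{average}
Let $(x,v)$ be a strong global solution of \eqref{sys} with $x$ bounded. Then:
\begin{enumerate}
\item[(i)] $Q$ and $H$ are positive and tend to $0$, and $\dot H=-\frac12D-\frac14Q$ almost everywhere;
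\item[(ii)] there is $C_0\ge1$ such that, with $r(t):=\big(C_0(1+t)^aQ(t)\big)^{1/2}$,
\[
\|p(t)\|^2\le C_0Q(t)\le r(t)^2,\qquad V(t)\le r(t)^2,\qquad|E(t)|\le r(t)^2\qquad\forall t\ge0;
\]
\item[(iii)] if $x(t)\to\ol x$, then every cluster point of $v$ lies in $\partial\phi(\ol x)\cap(-\partial_C\psi(\ol x))$. In particular, $\ol x$ is stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from the integrability of $D$, the identity $\dot Q=D-\frac12Q$ and \eqref{decr}.

(ii) The derivative of $\ol\xi$ is $\xi-\ol\xi$, so \eqref{eq} gives $\dot p=-p-\lambda\dot x$. Therefore
\[
\|p(t)\|^2\le2e^{-2t}\|p(0)\|^2+2c_2\int_0^te^{s-t}D(s)\,ds\le C_1Q(t),
\]
where $C_1:=2\max\{\|p(0)\|^2,c_2\}$.

Fix $t$ and put $\beta=(1+t)^a/c_1$, so that $\|\dot x\|^2\le\beta D$ almost everywhere on $[0,t]$. We use $\|x(t)-x(s)\|^2\le(t-s)\int_s^t\|\dot x\|^2$, Fubini's theorem and $1+u\le2e^{u/2}$ to obtain
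\[
V(t)\le\int_0^t(1+t-\tau)e^{\tau-t}\|\dot x(\tau)\|^2\,d\tau\le2\beta Q(t).
\]

Next write $E=B+\langle\ol\xi,x\rangle-\psi(x)$, where
\[
B(t)=\int_{-\infty}^te^{s-t}\big(\psi(x(s))-\langle\xi(s),x(s)\rangle\big)\,ds.
\]
By Lemma \ref{chain}(ii), almost everywhere
\begin{align*}
\dot E&=\big(\psi(x)-\langle\xi,x\rangle-B\big)+\langle\xi-\ol\xi,x\rangle+\langle\ol\xi-\xi,\dot x\rangle\\
&=-E+\langle p-(v+\xi),\dot x\rangle=-E+\langle p,\dot x\rangle+D.
\end{align*}
Moreover $E(0)=0$, and $Q(s)\le e^{(t-s)/2}Q(t)$ for $0\le s\le t$. Hence
\[
|E(t)|\le\int_0^te^{s-t}\Big(\frac{C_1}2Q(s)+\Big(\frac\beta2+1\Big)D(s)\Big)ds\le\Big(C_1+\frac\beta2+1\Big)Q(t).
\]
Thus $C_0=C_1+1+2/c_1$ has the required properties.

(iii) By upper semicontinuity, $\dist(\xi(t),\partial_C\psi(\ol x))\to0$. As $\partial_C\psi(\ol x)$ is convex, the same is true for $\ol\xi(t)$. It remains to recall that $v+\ol\xi=p\to0$, that $v$ is bounded, and that $\partial\phi$ has closed graph.
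\end{proof}

\section{Convergence of the trajectory for nonsmooth potentials and vanishing damping}\label{sec3}

We look for $\eta>0$ and $\varphi\in\Theta_\eta$ such that
\begin{equation}\label{key}
\varphi'(H(t))\,r(t)\ge1\quad\text{for all large }t.
\end{equation}
For a vanishing damping we need the quantitative form
\begin{equation}\label{keypow}
H(t)^\kappa\le C\,r(t)\quad\text{for all large }t.
\end{equation}
The next two lemmas provide these inequalities.

\begin{lemma}\label{weak}
Let $(x,v)$ be a strong global solution of \eqref{sys} with $x$ bounded. Suppose that $\psi$ is $\nu$-weakly convex and that $f$ has the KL property on $\omega(x)$.
\begin{enumerate}
\item[(i)] If $\nu=1$, then \eqref{key} holds for some $\varphi$.
\item[(ii)] If $f$ has KL exponent $\theta\in[1/2,1)$ on $\omega(x)$, then \eqref{keypow} holds with $\kappa=\theta/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
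Take $\varepsilon\le1$, $\eta\le1$ and $\varphi_0$ from Lemma \ref{unif} with $\Omega=\omega(x)$. Let $K$ be a closed ball containing all points within distance $1$ of the trajectory. Let $\gamma$ be as in \eqref{wc} and put $b=2\gamma+2$. Fix $t$ so large that $\dist(x(t),\Omega)<\varepsilon/2$ and $H(t)<\eta$, and drop $t$ from the notation. We claim that
\begin{equation}\label{three}
r\ge\varepsilon/2\qquad\text{or}\qquad6b\,r^{1+\nu}\ge H\qquad\text{or}\qquad4b\,r^\nu\varphi_0'(H/2)\ge1.
\end{equation}

Suppose that the first two alternatives fail. For $u\in K$ and $s\le t$, \eqref{wc} gives
\[
\psi(u)\ge\psi(x)+\ell(x,x(s),\xi(s))+\langle\xi(s),u-x\rangle-2\gamma\|u-x\|^{1+\nu}-2\gamma\|x-x(s)\|^{1+\nu}.
\]
Average over $s$, use Jensen's inequality, and add $\phi(u)\ge\phi(x)+\langle v,u-x\rangle$. The result is
\[
f(u)\ge f(x)+E+\langle p,u-x\rangle-2\gamma\|u-x\|^{1+\nu}-2\gamma V^{(1+\nu)/2}.
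\]
Since $r<1$, Lemma \ref{average} gives $|E|\le r^{1+\nu}$ and $\|p\|\,\|u-x\|\le r^{1+\nu}+\|u-x\|^{1+\nu}$. Consequently
\begin{equation}\label{lower}
f(u)\ge f(x)-b\big(\|u-x\|^{1+\nu}+r^{1+\nu}\big)\quad\forall u\in K.
\end{equation}
Let $\hat x$ minimize $f+2b\|\cdot-x\|^{1+\nu}$ over $K$. Then
\[
f(x)\ge f(\hat x)+2b\|\hat x-x\|^{1+\nu}\ge f(x)+b\|\hat x-x\|^{1+\nu}-b\,r^{1+\nu},
\]
so $\|\hat x-x\|\le r$. In particular, $\dist(\hat x,\Omega)<\varepsilon$ and $\hat x$ is interior to $K$. Fermat's rule now gives $\dist(0,\partial_Lf(\hat x))\le4b\,r^\nu$. By \eqref{lower} and $Q\le r^2$,
\[
H\ge f(\hat x)-\ol f\ge H-\tfrac12Q-2b\,r^{1+\nu}\ge H-3b\,r^{1+\nu}>H/2.
\]
As $\varphi_0'$ is nonincreasing, \eqref{KL} at $\hat x$ yields the third alternative in \eqref{three}.

For (i), it follows from \eqref{three} that $\varphi(s)=2s/\varepsilon+2\sqrt{6bs}+8b\,\varphi_0(s/2)$ satisfies \eqref{key}. For (ii), \eqref{three} gives $r\ge c\min\{1,H^{1/(1+\nu)},H^{\theta/\nu}\}$. The last term is the smallest, because $H<1$ and $\theta/\nu\ge1/(2\nu)\ge1/(1+\nu)$.
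\end{proof}

\begin{lemma}\label{tame}
Let $(\phi,\psi)$ be tame, and let $(x,v)$ be a strong global solution of \eqref{sys} such that $x$ stays in a closed ball $K$. Then \eqref{key} holds for some $\varphi$. If $(\phi,\psi)$ is polynomially tame, then \eqref{keypow} holds with an exponent $\kappa_K\in[1/2,1)$ which depends only on $\phi$, $\psi$ and $K$.
\end{lemma}

\begin{proof}
Let $M$ be a Lipschitz constant of $\psi$ on a neighborhood of $K$. Let $\mathcal A$ be the set of pairs $(h,R)\in\R\times(0,+\infty)$ for which there exist
\[
z\in K,\quad w\in\partial\phi(z),\quad y_i\in K,\quad\xi_i\in\partial_C\psi(y_i),\quad\alpha_i\in[0,1]\qquad(1\le i\le n+3)
\]
such that $\sum_i\alpha_i^2=1$ and, with $\ell_i=\ell(z,y_i,\xi_i)$,
\begin{equation}\label{cert}
\Big\|w+\sum_i\alpha_i^2\xi_i\Big\|\le R,\quad
\sum_i\alpha_i^2\|z-y_i\|^2\le R^2,\quad
\Big|f(z)+\sum_i\alpha_i^2\ell_i-h\Big|\le2R^2.
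\end{equation}
The set $\mathcal A$ is definable and stable under increasing $R$. Consider the definable function
\[
m(h):=\inf\big(\{1\}\cup\{R:(h,R)\in\mathcal A\}\big).
\]
The vector $(\ol\xi(t),V(t),E(t))\in\R^{n+2}$ is an average of points of the compact set
\[
\big\{\big(\xi,\|x(t)-y\|^2,\ell(x(t),y,\xi)\big):y\in K,\ \xi\in\partial_C\psi(y)\big\}.
\]
By Carath\'eodory's theorem it is a convex combination of $n+3$ of them. Taking $z=x(t)$ and $w=v(t)$, we see from Lemma \ref{average}(ii) that $(\ol f+H(t),r(t))\in\mathcal A$. Hence
\begin{equation}\label{mr}
m\big(\ol f+H(t)\big)\le r(t)\quad\forall t\ge0.
\end{equation}

\emph{Claim.} If $I$ is a bounded open interval and $R:I\to(0,+\infty)$ is a bounded definable function with graph in $\mathcal A$, then $1/R$ is integrable on $I$.

By (O1), the data in \eqref{cert} can be chosen as definable functions of $h\in I$. Put $g=f(z)+\sum_i\alpha_i^2\ell_i-h$ and $b=\sqrt{|g|}$. Then $b\le\sqrt2R$ and
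\[
h+g=\phi(z)+\sum_i\alpha_i^2\big(\psi(y_i)+\langle\xi_i,z-y_i\rangle\big).
\]
By (O2), all functions involved are $C^1$ outside a finite set. We differentiate in $h$, using Lemma \ref{chain} and $\sum_i\alpha_i\alpha_i'=0$. The terms containing $y_i'$ cancel, and almost everywhere
\[
1+g'=\Big\langle w+\sum_i\alpha_i^2\xi_i,z'\Big\rangle+\sum_i\alpha_i^2\langle\xi_i',z-y_i\rangle+2\sum_i\alpha_i\alpha_i'\ell_i.
\]
Here $|g'|=2b|b'|\le3R|b'|$, $\alpha_i\|z-y_i\|\le R$ and $|\ell_i|\le2M\|z-y_i\|$. Thus
\[
\frac1R\le3|b'|+\|z'\|+\sum_i\|\xi_i'\|+4M\sum_i|\alpha_i'|.
\]
The functions $b,z,\xi_i,\alpha_i$ are bounded and definable, so the claim follows from (O2).

If $m$ vanished on a bounded interval $(h_1,h_2)$, the function $R(h)=h-h_1$ would contradict the claim. By (O2), $m$ is therefore continuous and positive outside a finite set, and it has a right limit at every point. The set $Z$ of points where this limit is zero is finite.

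If $\ol f\notin Z$, then $r(t)$ is eventually bounded away from zero by \eqref{mr}. So \eqref{key} holds with a linear $\varphi$, and \eqref{keypow} holds for every $\kappa>0$.

Now let $h\in Z$. On some interval $(h,h+\eta)$ the function $m$ is continuous and increasing, with values in $(0,1)$. The claim applied to $R=2m$ shows that $\varphi_h(s):=\int_0^sd\tau/m(h+\tau)$ is finite, and so $\varphi_h\in\Theta_\eta$. If $\ol f=h$, then \eqref{mr} is \eqref{key} with $\varphi=\varphi_h$. In the polynomially bounded case, $m(h+s)\sim Cs^{\kappa(h)}$ by (O3), and the integrability of $1/m$ forces $\kappa(h)<1$. We take for $\kappa_K$ the largest of the numbers $1/2$ and $\kappa(h)$, $h\in Z$.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{main}
Let $\phi$ be proper, convex and lower semicontinuous, let $\psi$ be locally Lipschitz, and let $\lambda$ be measurable and satisfy \eqref{damp}. Let $(x,v)$ be a strong global solution of \eqref{sys} such that $x$ stays in a closed ball $K$. Assume one of the following, where $\theta\in[1/2,1)$ and $\nu\in(0,1]$:
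\begin{enumerate}
\item[(a)] $\psi$ is weakly convex, $f$ has the KL property on $\omega(x)$, and $a=0$;
\item[(b)] $\psi$ is $\nu$-weakly convex, $f$ has KL exponent $\theta$ on $\omega(x)$, and $\theta(1+a)<\nu$;
\item[(c)] $\phi$ is differentiable with Lipschitz gradient, $\psi$ is regular, $f$ has KL exponent $\theta$ on $\omega(x)$, and $(2\theta-1)(1+a)<1$;
\item[(d)] $(\phi,\psi)$ is tame and $a=0$;
\item[(e)] $(\phi,\psi)$ is polynomially tame and $\kappa_K(1+a)<1$, with $\kappa_K<1$ from Lemma \ref{tame}.
\end{enumerate}
Then:
\begin{enumerate}
\item[(i)] $\dot x\in L^1([0,+\infty);\R^n)$, $x(t)$ converges to a stationary point $\ol x$, and $f(x(t))\to f(\ol x)$. In cases (a)--(c) we have $0\in\partial_Lf(\ol x)$.
\item[(ii)] If $\psi$ is $C^1$, then $v(t)\to-\nabla\psi(\ol x)$. If $\nabla\psi$ is locally Lipschitz, then also $\dot v\in L^1([0,+\infty);\R^n)$.
\end{enumerate}
\end{theorem}

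\begin{proof}
By Lemma \ref{energy}(ii) and Lemma \ref{average}(iii), statement (i) and the first part of (ii) follow once $\dot x$ is known to be integrable. We distinguish three situations.

I. Cases (a) and (d). Lemma \ref{weak}(i) or Lemma \ref{tame} gives \eqref{key}. Since $a=0$, Lemma \ref{average} yields
\[
-\dot H\ge\frac{c_1}2\|\dot x\|^2+\frac{r^2}{4C_0}\ge c\,r\|\dot x\|.
\]
Hence $-\frac d{dt}\varphi(H)\ge c\|\dot x\|$ for almost all large $t$. As $\varphi\ge0$, $\dot x$ is integrable.

II. Cases (b) and (e). Lemma \ref{weak}(ii) or Lemma \ref{tame} gives \eqref{keypow}, with $\kappa=\theta/\nu$ or $\kappa=\kappa_K$ respectively. In both cases $\kappa\ge1/2$ and $\kappa(1+a)<1$, so $a<1$. For almost all large $t$,
\[
\dot H\le-\frac Q4=-\frac{r^2}{4C_0(1+t)^a}\le-c(1+t)^{-a}H^{2\kappa}.
\]
Integrating and using $\Delta\le H$, we get
\begin{equation}\label{rate1}
\Delta(t)=O\big(e^{-ct^{1-a}}\big)\ \text{ if }\kappa=\tfrac12,\qquad
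\Delta(t)=O\big(t^{-\frac{1-a}{2\kappa-1}}\big)\ \text{ if }\kappa>\tfrac12.
\end{equation}
For $\kappa>1/2$ we have
\begin{equation}\label{gap}
\frac{1-a}{2\kappa-1}-(1+a)=\frac{2\big(1-\kappa(1+a)\big)}{2\kappa-1}>0.
\end{equation}
Thus the series in \eqref{dyadic} converges in both cases.

III. Case (c). If $\Delta$ vanishes at some time, then $x$ is constant afterwards by \eqref{decr}. So let $\Delta>0$, and let $L>0$ be a Lipschitz constant of $\nabla\phi$. The Baillon-Haddad inequality \cite[Corollary 18.16]{BaC} reads
\[
\|\nabla\phi(u)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(u)-\nabla\phi(y),u-y\rangle.
\]
As in \cite{BC}, it gives $\|\dot v\|^2\le L\langle\dot x,\dot v\rangle$. By \eqref{eq},
\begin{equation}\label{coco}
\|v+\xi\|^2+\|\dot v\|^2\le2c_2\lambda\|\dot x\|^2+3\|\dot v\|^2\le CD.
\end{equation}
Since $v+\xi\in\partial_Lf(x)$, Lemma \ref{unif} yields $\dot\Delta=-D\le-c\Delta^{2\theta}$ for almost all large $t$. Therefore
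\begin{equation}\label{rate2}
\Delta(t)=O(e^{-ct})\ \text{ if }\theta=\tfrac12,\qquad
\Delta(t)=O\big(t^{-\frac1{2\theta-1}}\big)\ \text{ if }\theta>\tfrac12.
\end{equation}
Because $(2\theta-1)(1+a)<1$, the series in \eqref{dyadic} converges again.

Finally, let $\nabla\psi$ be locally Lipschitz and put $w=v+\nabla\psi(x)$. Then $\dot w+w=-\lambda\dot x+\frac d{dt}\nabla\psi(x)$, so
\[
\|w(t)\|\le e^{-t}\|w(0)\|+C\int_0^te^{s-t}\|\dot x(s)\|\,ds.
\]
As $\dot v=-w-\lambda\dot x$, Fubini's theorem gives
\begin{equation}\label{vrate}
\int_t^{+\infty}\|\dot v\|\,ds\le Ce^{-t}+C\int_0^{+\infty}\min\{1,e^{s-t}\}\|\dot x(s)\|\,ds\le C\big(e^{-t/2}+\sigma(t/2)\big).
\end{equation}
This completes the proof of (ii).
\end{proof}

\begin{remark}
Case (a) contains the convergence statement of the main theorem of \cite{BC}, without any smoothness of $\phi$. Case (e) applies to every bounded trajectory of every semialgebraic problem as soon as \eqref{damp} holds for each $a>0$, with $c_1$ depending on $a$. An example is $\lambda(t)=1/\log(2+t)$.
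\end{remark}

\begin{remark}
Cases (b) and (c) differ because, for nonsmooth $\phi$, the term $\langle\dot x,\dot v\rangle$ can vanish while both $x$ and $v$ move. In $\R^4=\CC^2$ take $x(t)=(e^{it},e^{2it})$ and $v(t)=(4e^{it},-e^{2it})$, and let $\phi$ be the indicator function of the convex hull of the curve $x$. Since $\langle v(t),x(t+\tau)\rangle=3-2(1-\cos\tau)^2$, we have $v(t)\in\partial\phi(x(t))$. The cubic
\[
\psi(z_1,z_2)=-2|z_1|^2+\tfrac12|z_2|^2-2\im(z_1^2\ol z_2)
\]
satisfies $\dot v+v+\nabla\psi(x)=0$. So the undamped system can even have periodic orbits.
\end{remark}

\section{Convergence rates}\label{sec4}

The estimates of the previous section also quantify the convergence.

\begin{theorem}\label{rates}
Let $(x,v)$ and $\ol x$ be as in Theorem \ref{main}. Put $\kappa=\theta/\nu$ in case (b) and $\kappa=\kappa_K$ in case (e). Then, as $t\to+\infty$:
\begin{enumerate}
\item[(i)] in cases (b) and (e) with $\kappa=\frac12$, $\|x(t)-\ol x\|=O(e^{-ct^{1-a}})$;
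\item[(ii)] in cases (b) and (e) with $\kappa>\frac12$, $\|x(t)-\ol x\|=O\big(t^{-\frac{1-\kappa(1+a)}{2\kappa-1}}\big)$;
\item[(iii)] in case (c) with $\theta=\frac12$, $\|x(t)-\ol x\|=O(e^{-ct})$;
\item[(iv)] in case (c) with $\theta>\frac12$, $\|x(t)-\ol x\|=O\big(t^{-\frac{1-\theta}{2\theta-1}+\frac a2}\big)$.
\end{enumerate}
If $\nabla\psi$ is locally Lipschitz, the same bounds hold for $\|v(t)+\nabla\psi(\ol x)\|$.
\end{theorem}

\begin{proof}
We have $\|x(t)-\ol x\|\le\sigma(t)$. If $\Delta(t)=O(t^{-\beta})$ with $\beta>1+a$, then \eqref{dyadic} gives $\sigma(t)=O(t^{-(\beta-1-a)/2})$. If $\Delta(t)=O(e^{-ct^\delta})$ with $\delta>0$, it gives a bound of the same form for $\sigma$, with a smaller $c$. Now use \eqref{rate1}, \eqref{gap} and \eqref{rate2}. The statement about $v$ follows from \eqref{vrate}.
\end{proof}

For $a=0$, $\nu=1$ and $\theta\ge1/2$ these are the rates of \cite{BC}, now valid for nonsmooth potentials. The finite-time convergence stated there for $\theta<1/2$ does not extend. Indeed, $\phi(x)=\frac23|x|^{3/2}$ has KL exponent $1/3$ at the origin. For $\psi=0$, $\lambda=1$ and $x_0>0$ the system reads $\dot x=-2x/(1+2\sqrt x)$, so $x(t)\ge x_0e^{-2t}$.

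\section{Sharpness of the conditions on the damping}\label{sec5}

We finish by showing that the inequalities in cases (b) and (c) of Theorem \ref{main} cannot be weakened.

\begin{theorem}\label{sharp}
Let $\theta\in[1/2,1)$, $\nu\in(0,1]$ and $a\ge0$. In each of the two situations below there are $\phi$, $\psi$, a smooth nonincreasing $\lambda$ satisfying \eqref{damp}, and a strong global solution of \eqref{sys} such that $x$ is bounded, $\omega(x)$ is a circle, and $f$ has KL exponent $\theta$ on $\omega(x)$.
\begin{enumerate}
\item[(i)] $\theta(1+a)\ge\nu$. Here $n=5$, $\phi$ is the indicator function of a polyhedral cone, and $\psi$ has a locally $\nu$-H\"older gradient.
\item[(ii)] $(2\theta-1)(1+a)\ge1$. Here $n=4$, $\nabla\phi$ and $\nabla\psi$ are Lipschitz, and $f$ is coercive. If $\theta$ is rational, then $\phi$ and $\psi$ are semialgebraic.
\end{enumerate}
\end{theorem}

\begin{proof}
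We identify $\R^2$ with $\CC$, and write gradients with respect to a complex variable as complex numbers.

(i) The trajectory will spiral inside a face of the cone. At each time some direction leaving the face is a steep descent direction, which gives the KL inequality. This direction changes so often that $v$ stays in the normal cone, and the trajectory never leaves the face.

Replacing $\nu$ by $\max\{\nu,\theta\}$ and then decreasing $a$, we may assume that $\nu=\theta(1+a)$. Then $a\le1$ and $\nu\ge(1+a)/2\ge\max\{a,1/2\}$. We shift time to $[1,+\infty)$ and take $\lambda(t)=t^{-a}$. Write $z=(w,s,y)\in\CC\times\R\times\R^2$, let $\phi$ be the indicator function of $\{y_1\ge0,\ y_2\ge0\}$, and put
\[
x(t)=\big(e^{i\log t},\,t^{-1/6},\,0\big).
\]
Then $\|\dot x(t)\|\le2/t$ and $\omega(x)=\{|w|=1,\ s=0,\ y=0\}$.

\emph{The potential.} Let $g(w,s)=0$ for $s\le0$, and
\[
g(w,s)=\frac{s^{6+6a}}{1+a}+\frac{s^{8+6a}}{48+36a}-s^{6+6a}\im\big(we^{6i\log s}\big)\quad\text{for }s>0.
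\]
This is a $C^2$ function. Along $x$ we have $we^{6i\log s}=1$, and so
\begin{equation}\label{spiral}
\nabla_wg=-iws^{6+6a}=-\lambda\dot w,\qquad\partial_sg=\tfrac16s^{7+6a}=-\lambda\dot s.
\end{equation}

For integers $1\le k<l$ we have $\|x(k)-x(l)\|\ge1/(10k)$. If $l\le2k$, this follows from the first coordinates, which differ by at least $\frac2\pi\log(1+\frac1k)$. If $l>2k$, it follows from the second coordinates, which differ by at least $(1-2^{-1/6})k^{-1/6}$. With $\delta=1/30$, the closed balls $B_k$ with center $x(k)$ and radius $\delta/k$ are therefore pairwise disjoint.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,+\infty)$. Let $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$. With $A=8e^3/\delta$ and $s_+=\max\{s,0\}$, define
\[
P_k(z)=k^{-\nu}y_{j(k)}\,\chi\Big(\frac k\delta\|z-x(k)\|\Big),\qquad P=\sum_{k\ge1}P_k,
\]
\[
\psi(z)=g(w,s)-s_+^{6\nu}(y_1+y_2)+AP(z).
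\]
The function $P_k$ is supported in $B_k$, where $\|y\|\le\delta/k$. Hence $\|\nabla P_k\|\le Ck^{-\nu}$ and $\|\nabla^2P_k\|\le Ck^{1-\nu}$, so the gradients $\nabla P_k$ are $\nu$-H\"older with a common constant. Since the supports are disjoint, the series converges in $C^1$ and $\nabla P$ is $\nu$-H\"older. The other terms of $\psi$ are $C^2$, because $6\nu\ge3$.

\emph{The equation.} The last two terms of $\psi$ vanish on $\{y=0\}$. So $\nabla_{(w,s)}\psi=\nabla g$ along $x$, while for $j=1,2$
\[
\partial_{y_j}\psi(x(t))=-t^{-\nu}+Ab_j(t),\qquad
b_j(t):=\sum_{k:\,j(k)=j}k^{-\nu}\chi\Big(\frac k\delta\|x(t)-x(k)\|\Big)\ge0.
\]
Put $v=(0,0,(v_1,v_2))$, where
\[
v_j(t)=\int_1^te^{\tau-t}\tau^{-\nu}\,d\tau-A\Big(e^{1-t}+\int_1^te^{\tau-t}b_j(\tau)\,d\tau\Big).
\]
Together with \eqref{spiral}, this gives $\lambda\dot x+\dot v+v+\nabla\psi(x)=0$.

To obtain $v(t)\in\partial\phi(x(t))$ we must check that $v_j\le0$. Since $(t/\tau)^\nu\le1+t-\tau$ for $1\le\tau\le t$, the first integral is at most $2t^{-\nu}$. We claim that the bracket is at least $\frac\delta4e^{-3}t^{-\nu}$. For $t\le4$ the term $e^{1-t}$ suffices. For $t>4$ choose an integer $k\in[t-3,t-1]$ with $j(k)=j$. On $[k,k+\delta/4]$ we have $\|x(\tau)-x(k)\|\le\delta/(2k)$, hence $b_j(\tau)\ge t^{-\nu}$, and the claim follows. By the choice of $A$, $v_j\le0$.

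\emph{The exponent.} Let $z\in\dom\phi$. There is an index $j$ with $\partial_{y_j}P(z)\le0$. Indeed, outside the balls $\nabla P=0$, and in $B_k$ we can take $j\ne j(k)$, because $\chi'\le0$ and $y\ge0$. The elements of $\partial\phi(z)$ have nonpositive $y$-components, and $\partial_Lf=\partial\phi+\nabla\psi$. Hence
\[
\dist(0,\partial_Lf(z))\ge s_+^{6\nu}.
\]
On $B_k$ we have $s\ge\frac12k^{-1/6}$ and $P\le k^{-1-\nu}\le k^{-1-a}$. Thus $f\le g+AP\le Cs_+^{6+6a}$ on bounded subsets of $\dom\phi$. As $f=0$ on $\omega(x)$ and $\theta(6+6a)=6\nu$, the function $f$ has KL exponent $\theta$ on $\omega(x)$.

\medskip
(ii) Here $\theta>1/2$. Put $k=(2\theta-1)/(1-\theta)>0$, so that $\theta=(k+1)/(k+2)$ and $a\ge2/k$. Write $z=(u,y)\in\CC^2$ and $\zeta=\zeta_1+i\zeta_2=\ol uy$. For a real function $G$ of $\zeta$ one has
\begin{equation}\label{grad}
\nabla_u\big[G(\ol uy)\big]=y\,\ol{\nabla G(\zeta)},\qquad\nabla_y\big[G(\ol uy)\big]=u\,\nabla G(\zeta).
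\end{equation}

\emph{The convex potential.} Let $q(\zeta)=\zeta_1^2+\zeta_1\zeta_2+\zeta_2^2$ and $\phi_0(z)=38|y|^2+q(\ol uy)$. Note that $2q(\zeta)\ge|\zeta|^2$ and $|\nabla q(\zeta)|\le3|\zeta|$. For $|u|\le2$, the second derivative of $\phi_0$ in a direction $(u',y')$ is
\begin{align*}
&76|y'|^2+2q\big(\ol{u'}y+\ol uy'\big)+2\big\langle\nabla q(\zeta),\ol{u'}y'\big\rangle\\
&\qquad\ge72|y'|^2+\tfrac12|u'|^2|y|^2-12|u'||y||y'|=\tfrac12\big(12|y'|-|u'||y|\big)^2.
\end{align*}
So $\phi_0$ is convex on $\{\|z\|\le2\}$.

\emph{The trajectory.} Let $\rho(0)=1$, $\alpha(0)=0$ and
\[
\dot\rho=-\rho^{k+1}(81+\rho^2),\qquad\dot\alpha=-\rho^k,\qquad\lambda=\rho^2,\qquad x=e^{i\alpha}(1,\rho).
\]
Then $1+81kt\le\rho(t)^{-k}\le1+82kt$. Hence $\lambda$ satisfies \eqref{damp}, $\alpha\to-\infty$, and $\omega(x)=\{|u|=1,\ y=0\}$. Along $x$ we have $\zeta=\rho$ and $\nabla q(\zeta)=(2+i)\rho$. By \eqref{grad},
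\[
v:=\nabla\phi_0(x)=e^{i\alpha}\big((2-i)\rho^2,\,(78+i)\rho\big).
\]
It follows that $\lambda\dot x+\dot v=e^{i\alpha}(U,Y)$, where
\[
U=i\dot\alpha\rho^2+(2-i)(2\rho\dot\rho+i\dot\alpha\rho^2),\qquad Y=(78+\rho^2+i)(\dot\rho+i\dot\alpha\rho).
\]
We regard $U$ and $Y$ as functions of $\rho$. They equal $\rho^{k+2}$ and $\rho^{k+1}$, respectively, times a polynomial in $\rho^2$. The equations for $\rho$ and $\alpha$ give
\[
\im U+\rho\im Y=\dot\alpha\rho^2(81+\rho^2)-\rho\dot\rho=0.
\]
We can therefore define real functions $A_1,A_2,A_3$ of $\rho\ge0$ by
\[
A_1'+iA_2=-Y,\qquad A_1(0)=0,\qquad A_3=\rho\ol Y-U.
\]

\emph{The objective.} Put
\[
F(z)=A_1(|\zeta|)\frac{\zeta_1}{|\zeta|}+A_2(|\zeta|)\,\zeta_2+\tfrac12A_3(|\zeta|)\big(|u|^2-1\big),
\]
with $F=0$ for $\zeta=0$. The three functions of $\zeta$ occurring here are finite sums of functions that are smooth away from $0$ and positively homogeneous of degree at least $k+2>2$. So $F$ is $C^2$. Along $x$, the gradient of this expression with respect to $\zeta$ is $A_1'+iA_2=-Y$. Hence, by \eqref{grad},
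\[
\nabla F(x)=e^{i\alpha}\big(-\rho\ol Y+A_3,\,-Y\big)=-e^{i\alpha}(U,Y)=-(\lambda\dot x+\dot v).
\]

Let $\chi$ now be a compactly supported semialgebraic $C^2$ function on $\R^4$, equal to $1$ on $\{\|z\|\le2\}$. Define
\[
\phi=\chi\phi_0+\Lambda\big(\|z\|-\tfrac32\big)_+^2,\qquad\psi=\chi\,(F-\phi_0).
\]
The function $(\|z\|-\frac32)_+^2$ is convex with Lipschitz gradient, and its Hessian is at least $\frac12I$ for $\|z\|\ge2$. So $\phi$ is convex for large $\Lambda$. Both gradients are Lipschitz, $f$ is coercive, and both potentials are semialgebraic when $k$ is rational. On $\{\|z\|<3/2\}$ we have $\phi=\phi_0$ and $f=F$. Since $\|x\|\le\sqrt2$, the pair $(x,v)$ solves \eqref{sys}.

\emph{The exponent.} We have $-Y=(6317+159i)\rho^{k+1}+O(\rho^{k+3})$. So the lowest-order part of the first two terms of $F$ is
\[
G(\zeta)=|\zeta|^{k+1}\langle d,\zeta\rangle,\qquad d=\frac{6317}{k+2}+159i.
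\]
From $\langle\nabla G(\zeta),d\rangle\ge|d|^2|\zeta|^{k+1}$ we get $|\nabla G(\zeta)|\ge|d||\zeta|^{k+1}$. As $\zeta\to0$ and $|u|\to1$,
\[
F=O\big(|\zeta|^{k+2}\big),\qquad\nabla_yF=u\,\nabla G(\zeta)+o\big(|\zeta|^{k+1}\big).
\]
Thus $|F|^{(k+1)/(k+2)}\le C\|\nabla F\|$ near $\omega(x)$, and $F=0$ on $\omega(x)$. This is the KL inequality with exponent $\theta$.
\end{proof}

\begin{remark}
Given $a>0$, part (ii) with a rational $\theta$ close to $1$ gives a nonconvergent bounded trajectory for semialgebraic potentials with Lipschitz gradients. So the range of $a$ in case (e) must depend on the data, and the theorem of \cite{BC} does not extend to the class \eqref{damp} for any $a>0$.

Part (i) with $a=0$ shows that weak convexity in case (a) cannot be replaced by H\"older continuity of $\nabla\psi$ with any exponent below $1$. It also shows that tameness in case (d) cannot be replaced by the KL property on $\omega(x)$.

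The function $\psi$ in part (i) is not definable. We do not know whether the threshold $a=(1-\theta)/\theta$ is attained by semialgebraic potentials with weakly convex $\psi$.
\end{remark}

\end{document}
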